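# THE EXACT NOISE TOLERANCE OF INEXACT SUBGRADIENT METHODS FOR QUASI-CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected subgradient method for a quasi-convex problem in $\mathbb R^n$ when the unit search direction is affected by computation errors and by noise of norm at most $R<1$. Hu, Yang and Sim bounded the limit inferior of the objective values in terms of global Hölder constants. We give a bound determined by the shape of the sublevel sets. It needs no Hölder condition, compactness or sharp minima, and it implies their bounds with a sharper stepsize term. We then treat diminishing stepsizes and errors tending to zero, for continuous objectives with bounded sublevel sets and no non-global local minimizers. For each such problem, we determine exactly which finite cluster values the objective sequence can have. Finally, on a compact constraint set, an approximately critical iterate appears within a total stepsize exponential in $n$, and this exponential dependence cannot be avoided when $R>0$.

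**Keywords** subgradient method, quasi-convex optimization, noise, exact tolerance, sublevel sets.

## 1 Introduction

The subgradient method goes back to the work of Polyak [8] and Shor [12] on nondifferentiable convex minimization. In practice its search directions are seldom exact, and a persistent perturbation may keep it from reaching the optimal value. Nedić and Bertsekas [6] bounded the resulting loss for convex problems with a compact constraint set or with weak sharp minima.

For nonconvex problems, the effect of noise is usually described through approximate stationarity. Solodov and Zavriev [13] did so for Clarke regular Lipschitz functions. Bolte, Le, Moulines and Pauwels [1] treated unconstrained Lipschitz semialgebraic functions with a bounded set of approximately critical points. They showed that, for small noise and small diminishing stepsizes, the objective values approach the approximately critical values. These works use unnormalized Clarke subgradients, and their regularity assumptions fail for general quasi-convex functions.

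Here we consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex and $X$ is closed and convex. The solution set $X^*$ is assumed nonempty, and $f_*$ is the optimal value. Kiwiel [5] analyzed the exact method, which steps against unit normals of the sublevel sets. Hu, Yang and Sim [4] allowed noise of level $R$ and computation errors of level $\epsilon$. They assumed the Hölder condition

$$f(x)-f_*\le\mu\,\mathrm{dist}(x,X^*)^p\qquad\forall x\in\mathbb R^n, \tag{1.2}$$

with $\mu,p>0$. When $X$ has diameter at most $d$, their main result [4, Theorems 3.1–3.2] is

$$\liminf_{k\to\infty}f(x_k)\le f_*+\mu\Big(Rd+\frac v2(1+R)^2\Big)^p+\epsilon, \tag{1.3}$$

where $v$ is the constant stepsize, or $v=0$ for diminishing stepsizes. Hu, Li and Yu [3] obtained complexity estimates and rates for reaching tolerances of this kind. More recently, Scheinberg and Xiong [11] used level-set geometry to analyze descent along normals estimated from comparisons, for regular sublevel sets.

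The bound (1.3) charges every problem the worst possible price for noise. Our aim is to find the price that a given problem actually pays. For $R<1$ we prove the following.

1. For every problem (1.1), the limit inferior is bounded by the values of $f$ on explicit sets of approximately critical points (Theorem 3.1). This yields (1.3), and its noncompact version in [4], with $1-R^2$ in place of $(1+R)^2$. The improved form of (1.3) is attained (Example 3.1).

2. Suppose that the stepsizes diminish, the errors tend to zero, and $X$ is compact. Let $f$ be continuous, with bounded sublevel sets and no non-global local minimizers. Then the worst limit inferior and the worst limit superior of $f(x_k)$ are both **equal** to
$$\max\big\{f(x):\ x\in X,\ \mathrm{dist}\big(0,\mathrm{conv}\,G_0(x)+N_X(x)\big)\le R\big\}, \tag{1.4}$$
where $G_0(x)$ is the set of unit quasi-subgradients and $N_X(x)$ is the normal cone (Theorem 3.4). For many problems (1.4) equals $f_*$ for every $R<1$, so the noise term of (1.3) disappears (Corollary 3.2).

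3. For compact $X$ and fixed accuracy, an approximately critical iterate appears within total stepsize $e^{O(n)}$ (Theorem 4.1). For $R>0$, total stepsize $e^{\Omega(n)}$ can be necessary (Theorem 4.2).

The main idea is to stop measuring progress by the distance to an optimal solution. We use instead a point deep inside a current sublevel set. This point may be close to the iterate, and then the noise has little effect on the distance to it. For $v>0$ or $\epsilon>0$, we do not claim that our bound is exact for each individual problem.

Section 2 introduces the critical sets and the method. Section 3 proves the convergence results and their exactness, and Section 4 concerns efficiency.

## 2 Preliminaries

### 2.1 Notation and terminology

The norm is Euclidean, $B(x,\delta)$ is a closed ball, and $B=B(0,1)$. We write $\mathrm{cl}$ and $\mathrm{conv}$ for closure and convex hull, $P_X$ for the projection onto $X$, and $N_X(x)$ for the normal cone of $X$ at $x$. The strict sublevel sets $S_\alpha=\{x\in\mathbb R^n:f(x)<\alpha\}$ are convex. The *depth* of a point $y$ in $S_\alpha$ is

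$$\rho_\alpha(y)=\mathrm{dist}(y,\mathbb R^n\setminus S_\alpha).$$

It is nondecreasing in $\alpha$.

### 2.2 Quasi-subdifferentials and critical points

Following [4], we work with the unit $\epsilon$-quasi-subgradients

$$G_\epsilon(x)=\{g:\ \|g\|=1,\ \langle g,z-x\rangle\le0\ \ \forall z\in S_{f(x)-\epsilon}\},\qquad\epsilon\ge0.$$

This set is compact, and it is nonempty by the separation theorem. Part (iii) of the next lemma is the observation of Kiwiel [5, Lemma 6].

**Lemma 2.1.** *The following statements hold.*

*(i) $\rho_\beta(y)=\sup_{\alpha<\beta}\rho_\alpha(y)$.*

*(ii) If $x\in\mathrm{cl}\,S_\alpha$ and $0<t\le1$, then $\rho_\alpha(x+t(y-x))\ge t\rho_\alpha(y)$.*

*(iii) If $g\in G_\epsilon(x)$, $\alpha\le f(x)-\epsilon$ and $\rho_\alpha(y)>0$, then $\langle g,x-y\rangle\ge\rho_\alpha(y)$.*

*Proof.* (i) If $0<s<\rho_\beta(y)$, then $B(y,s)$ lies in a polytope with vertices in $S_\beta$. The finitely many vertices lie in $S_\alpha$ for some $\alpha<\beta$, and hence so does the ball.

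(ii) The open ball of radius $\rho_\alpha(y)$ about $y$ lies in the interior of $S_\alpha$. By the line segment principle [10, Theorem 6.1], so does its image under $z\mapsto x+t(z-x)$.

(iii) For $0\le s<\rho_\alpha(y)$ we have $y+sg\in S_\alpha$, so $\langle g,y+sg-x\rangle\le0$. ∎

**Definition 2.1.** *For $R,w,\epsilon\ge0$, the critical set and the stationary set are*

$$Z(R,w,\epsilon)=\{x\in X:\ \rho_{f(x)-\epsilon}(y)\le R\|x-y\|+w\ \ \forall y\in X\},$$

$$\Sigma(R,\epsilon)=\{x\in X:\ 0\in\mathrm{conv}\,G_\epsilon(x)+N_X(x)+RB\}.$$

The critical set contains $X^*$ and grows with each parameter. A point $x$ belongs to $Z(R,0,0)$ when every ball in $S_{f(x)}$ with a feasible center is seen from $x$ under a half-angle whose sine is at most $R$.

**Lemma 2.2.** *Let $f$ be continuous, $x_i\in Z(R,w_i,\epsilon_i)$ and $(x_i,w_i,\epsilon_i)\to(x,w,\epsilon)$. Then $x\in Z(R,w,\epsilon)$.*

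*Proof.* Let $y\in X$ and $\alpha<f(x)-\epsilon$. For large $i$ we have $\alpha\le f(x_i)-\epsilon_i$, so $\rho_\alpha(y)\le R\|x_i-y\|+w_i$. Let $i\to\infty$ and apply Lemma 2.1(i). ∎

The next lemma compares the two sets of Definition 2.1.

**Lemma 2.3.** *Let $x\in X$.*

*(i) $x\in\Sigma(R,\epsilon)$ if and only if, for each $y\in X$, some $g\in G_\epsilon(x)$ satisfies $\langle g,x-y\rangle\le R\|x-y\|$.*

*(ii) $\Sigma(R,\epsilon)\subset Z(R,0,\epsilon)$.*

*(iii) If $x\in Z(R,0,0)$, and either $S_{f(x)}=\emptyset$ or $x\in\mathrm{cl}\,S_{f(x)}$, then $x\in\Sigma(R,0)$.*

*Proof.* (i) Suppose $0=\bar g+\nu+r$ with $\bar g\in\mathrm{conv}\,G_\epsilon(x)$, $\nu\in N_X(x)$ and $\|r\|\le R$. For $y\in X$,
$$\langle\bar g,x-y\rangle=\langle\nu+r,y-x\rangle\le R\|x-y\|,$$
and some $g\in G_\epsilon(x)$ satisfies the same bound.

Conversely, suppose that the closed convex set $E=\mathrm{conv}\,G_\epsilon(x)+N_X(x)+RB$ misses the origin. Take a unit vector $u$ with $\sup_{e\in E}\langle e,u\rangle<0$. Then $u$ is polar to $N_X(x)$, so it is a limit of vectors $(y-x)/\|y-x\|$ with $y\in X\setminus\{x\}$. Moreover, $\max_{g\in G_\epsilon(x)}\langle g,u\rangle<-R$. Hence some $y\in X$ satisfies $\langle g,x-y\rangle>R\|x-y\|$ for all $g\in G_\epsilon(x)$.

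(ii) Combine (i) with Lemma 2.1(iii).

(iii) Put $S=S_{f(x)}$. If $S$ is empty, then $G_0(x)$ is the unit sphere and the claim is clear. Otherwise fix $y\in X$, and set $y_t=x+t(y-x)\in X$ for $0<t\le1$. Since $x$ is critical, there is $z_t\notin S$ with
$$\|z_t-y_t\|\le Rt\|x-y\|+t^2.$$
Choose a unit vector $g_t$ with $\langle g_t,z-z_t\rangle\le0$ for all $z\in\mathrm{cl}\,S$. Taking $z=x$ gives $\langle g_t,x-y_t\rangle\le\|z_t-y_t\|$, and therefore
$$\langle g_t,x-y\rangle\le R\|x-y\|+t.$$
As $t\to0$ we have $z_t\to x$. Thus any cluster point $g$ of $g_t$ belongs to $G_0(x)$ and satisfies the inequality in (i). ∎

### 2.3 Inexact subgradient method

We analyze the approximate quasi-subgradient method of [4] without modification. Starting from $x_0\in X$, it computes

$$x_{k+1}=P_X\big(x_k-v_k(g_k+r_k)\big),\qquad g_k\in G_{\epsilon_k}(x_k), \tag{2.1}$$

with stepsizes $v_k>0$, errors $\epsilon_k\ge0$ and noise vectors $r_k$. Any sequence obtained in this way is called a *run*. The stepsizes are *diminishing* if $v_k\to0$ and $\sum_kv_k=\infty$.

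## 3 Convergence properties

We use the following assumptions.

**Assumption 1.** *$\|r_k\|\le R<1$ for all $k$, and $\limsup_k\epsilon_k\le\epsilon<\infty$.*

**Assumption 2.** *$\sum_kv_k=\infty$ and $\limsup_kv_k\le v<\infty$.*

**Assumption 3.** *$f$ is continuous, and $X\cap S_\alpha$ is bounded for every $\alpha$.*

The restriction $R<1$ is natural, because the noise $r_k=-g_k$ freezes the method. Assumption 2 covers constant and diminishing stepsizes. Assumption 3 is used only where stated. From now on,

$$w=\frac v2(1-R^2).$$

### 3.1 Convergence in objective values

Our basic inequality allows any feasible reference point $y$. The noise enters only through the distance to $y$ at the first index considered.

**Lemma 3.1.** *Let Assumption 1 hold, $y\in X$, $\gamma\ge0$ and $k\le l$. Suppose that*

$$\langle g_j,x_j-y\rangle\ge R\|x_k-y\|+\frac{v_j}2(1-R^2)+\gamma\qquad\text{for }k\le j<l. \tag{3.1}$$

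*Then $\|x_l-y\|\le\|x_k-y\|$ and $\gamma\sum_{j=k}^{l-1}v_j\le\|x_k-y\|^2$.*

*Proof.* Write $D_j=\|x_j-y\|$, and suppose inductively that $D_j\le D_k$ for some $k\le j<l$. By (3.1),
$$D_j\ge\langle g_j,x_j-y\rangle\ge RD_j+\frac{v_j}2(1-R^2)+\gamma.$$
Hence $D_j\ge v_j(1+R)/2$, so $A=D_j-v_jR$ lies in $(0,D_k]$. The same inequality gives
$$\|x_j-v_jg_j-y\|^2=D_j^2-2v_j\langle g_j,x_j-y\rangle+v_j^2\le A^2-2\gamma v_j.$$
Since the projection is nonexpansive,
$$D_{j+1}\le\sqrt{A^2-2\gamma v_j}+v_jR\le A-\frac{\gamma v_j}A+v_jR\le D_j-\frac{\gamma v_j}{D_k}.$$
This completes the induction, and summation gives the second claim. ∎

**Theorem 3.1.** *Let Assumptions 1–2 hold, and put $\beta=\liminf_kf(x_k)\in[f_*,+\infty]$.*

*(i) There are indices $k_i\to\infty$ and numbers $\delta_i\to0$ such that $f(x_{k_i})\to\beta$ and $x_{k_i}\in Z(R,w+\delta_i,\epsilon+\delta_i)$. In particular,*

$$\liminf_{k\to\infty}f(x_k)\le\inf_{\delta>0}\ \sup\{f(x):x\in Z(R,w+\delta,\epsilon+\delta)\}.$$

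*(ii) If Assumption 3 also holds and $\beta<\infty$, then $\beta=f(\bar x)$ for some $\bar x\in Z(R,w,\epsilon)$.*

*Proof.* (i) For $i\ge1$, choose $k_i\ge i$ with $f(x_{k_i})\le\inf_{j\ge i}f(x_j)+1/i$, and set
$$\delta_i=\frac1i+\sup_{j\ge i}\max\{\epsilon_j-\epsilon,\ v_j-v,\ 0\}.$$
Then $f(x_{k_i})\to\beta$ and $\delta_i\to0$. Fix $i$ and put $\alpha=f(x_{k_i})-\epsilon-\delta_i$. For every $j\ge k_i$,
$$\alpha\le f(x_j)-\epsilon_j\quad\text{and}\quad\frac{v_j}2(1-R^2)\le w+\delta_i.$$
If $x_{k_i}\notin Z(R,w+\delta_i,\epsilon+\delta_i)$, there are $y\in X$ and $\gamma>0$ with
$$\rho_\alpha(y)\ge R\|x_{k_i}-y\|+w+\delta_i+\gamma.$$
By Lemma 2.1(iii), condition (3.1) then holds for $k=k_i$ and every $l$. Lemma 3.1 gives $\sum_jv_j<\infty$, a contradiction.

(ii) The points $x_{k_i}$ are bounded. Apply Lemma 2.2 to a convergent subsequence. ∎

To recover the results of [4], it is enough to test criticality at points $y\in X^*$.

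**Corollary 3.1.** *Let Assumptions 1–2 and (1.2) hold, and put $z=\liminf_kf(x_k)-f_*$.*

*(i) If $\mathrm{dist}(x_k,X^*)\le d$ for all $k$, then*

$$z\le\mu\Big(Rd+\frac v2(1-R^2)\Big)^p+\epsilon. \tag{3.2}$$

*(ii) Suppose instead that $f(x)-f_*\ge\eta\min\{\mathrm{dist}(x,X^*)^p,\mathrm{dist}(x,X^*)^q\}$ on $X$, where $\eta>0$, $q\ge p$ and $R<(\eta/\mu)^{1/p}$. Then $z$ is finite and*

$$z\le\mu\Big(R\max\{(z/\eta)^{1/p},(z/\eta)^{1/q}\}+\frac v2(1-R^2)\Big)^p+\epsilon. \tag{3.3}$$

*Proof.* By (1.2), $\rho_\alpha(y)\ge((\alpha-f_*)/\mu)^{1/p}$ for $y\in X^*$ and $\alpha>f_*$. So the numbers $z_i=f(x_{k_i})-f_*$ from Theorem 3.1 satisfy
$$z_i\le\mu\big(R\,\mathrm{dist}(x_{k_i},X^*)+w+\delta_i\big)^p+\epsilon+\delta_i.$$
This proves (i). In case (ii), the distance is at most $\max\{(z_i/\eta)^{1/p},(z_i/\eta)^{1/q}\}$. Since $\mu R^p<\eta$, the $z_i$ are bounded, and (3.3) follows in the limit. ∎

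The tolerance in [4, Theorems 4.1–4.2], as given by formulas (4.5)–(4.6) there, is the largest solution of (3.3) with $(1+R)^2$ in place of $1-R^2$. The next example shows that (3.2) cannot be lowered.

**Example 3.1.** Let $0<v\le d/(1+R)$ and $\lambda=1-vR/d$. Choose $a_\pm\in\mathbb R^2$ with $\|a_\pm\|=d$ and
$$\|a_+-a_-\|^2=v^2(1-R^2)/\lambda.$$
This quantity is at most $d^2$ because $\lambda\ge1/(1+R)$. Hence $X=\mathrm{conv}\{0,a_+,a_-\}$ has diameter $d$. Put $b=Rd+w$ and
$$f(x)=\min\{\mu\|x\|^p,\ \mu b^p+\epsilon\}.$$
This function is quasi-convex and satisfies (1.2) with $X^*=\{0\}$.

Set $g_\pm=(a_\pm-\lambda a_\mp)/v$ and $r_\pm=-Ra_\mp/d$. Then $\|g_\pm\|=1$, since
$$\|a_\pm-\lambda a_\mp\|^2=(1-\lambda)^2d^2+\lambda\|a_+-a_-\|^2=v^2.$$
Expanding $\|a_\pm-vg_\pm\|^2=(d-vR)^2$ gives $\langle g_\pm,a_\pm\rangle=b$. As $S_{f(a_\pm)-\epsilon}\subset B(0,b)$, we get $g_\pm\in G_\epsilon(a_\pm)$. Finally, $a_\pm-v(g_\pm+r_\pm)=a_\mp$.

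Thus a run with constant stepsize $v$ alternates between $a_+$ and $a_-$. Its objective gap is the smaller of the right side of (3.2) and the trivial bound $\mu d^p$.

### 3.2 The exact tolerance

When $v=\epsilon=0$, Theorem 3.1(ii) extends from the limit inferior to every finite cluster value. The proof examines excursions above a level, in the spirit of Nurminskii [7].

**Theorem 3.2.** *Let Assumptions 1–3 hold with $v=\epsilon=0$. Then every finite cluster value of $\{f(x_k)\}$ belongs to $f(Z(R,0,0))$.*

*Proof.* Theorem 3.1 covers the limit inferior. Next, let
$$\liminf_kf(x_k)<\beta<\beta'<\limsup_kf(x_k).$$
There are indices $k_i\le l_i$ with $k_i\to\infty$ such that
$$f(x_{k_i-1})<\beta,\qquad f(x_j)\ge\beta\ \ (k_i\le j\le l_i),\qquad f(x_{l_i})>\beta'.$$
The points $x_{k_i-1}$ are bounded, and $\|x_{k_i}-x_{k_i-1}\|\to0$. Passing to a subsequence, we have $x_{k_i}\to\bar x$, where $f(\bar x)=\beta$ and $\bar x\in X\cap\mathrm{cl}\,S_\beta$.

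Suppose that $\bar x\notin Z(R,0,0)$. Then $\rho_\beta(y)>R\|\bar x-y\|$ for some $y\in X$, and necessarily $y\ne\bar x$. By Lemma 2.1(ii), this inequality persists as $y$ moves along the segment toward $\bar x$. We may therefore assume that $f<\beta'$ on $B(\bar x,3\|\bar x-y\|)$. By Lemma 2.1(i), there is $\alpha<\beta$ with $\rho_\alpha(y)>R\|\bar x-y\|$.

For large $i$ and $k_i\le j<l_i$, we have $\alpha\le f(x_j)-\epsilon_j$ and
$$\rho_\alpha(y)\ge R\|x_{k_i}-y\|+\frac{v_j}2(1-R^2).$$
Lemmas 2.1(iii) and 3.1 now give, for large $i$,
$$\|x_{l_i}-y\|\le\|x_{k_i}-y\|\le2\|\bar x-y\|.$$
Hence $f(x_{l_i})<\beta'$, a contradiction. So $\beta\in f(Z(R,0,0))$.

It remains to treat a finite limit superior that exceeds the limit inferior. Let $\beta$ increase to it. The corresponding critical points are bounded, and Lemma 2.2 applies to a convergent subsequence. ∎

We now prove a converse. The difficulty is that the whole noise budget may be needed just to cancel the descent at a stationary point. To pull the iterates back to that point, we tilt the quasi-subgradients by vanishing angles.

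**Theorem 3.3.** *Let $f$ be continuous with bounded sublevel sets, and let $0\le R<1$, $\epsilon\ge0$ and $\bar x\in\Sigma(R,\epsilon)$. For every diminishing stepsize sequence, there is a run with $\|r_k\|\le R$, $\epsilon_k\to\epsilon$ and $x_k\to\bar x$.*

*Proof.* Put
$$\lambda_k=\min\big\{1,\ \max\{\sqrt{v_k},\ (v_0+\dots+v_k)^{-1}\}\big\}.$$
Then $\lambda_k\to0$ and $v_k/\lambda_k\to0$. Also $\sum_kv_k\lambda_k=\infty$, by the Abel–Dini theorem. We first construct the iterates and then specify the errors.

Start from $x_0=\bar x$, and write $D_k=\|x_k-\bar x\|$. If $D_k=0$, take any $g_k=h_k\in G_\epsilon(\bar x)$ and $r_k=0$. Otherwise let $u_k=(x_k-\bar x)/D_k$. Lemma 2.3(i) provides $h_k\in G_\epsilon(\bar x)$ with $\langle h_k,u_k\rangle\ge-R$, and we take
$$g_k=\frac{h_k+\lambda_ku_k}{\|h_k+\lambda_ku_k\|},\qquad r_k=Ru_k.$$
In both cases, set $x_{k+1}=P_X(x_k-v_k(g_k+r_k))$.

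When $D_k>0$, we have $\langle g_k,u_k\rangle=\varphi(\langle h_k,u_k\rangle,\lambda_k)$, where
$$\varphi(t,\lambda)=\frac{t+\lambda}{\sqrt{1+2t\lambda+\lambda^2}}.$$
For $-R\le t\le1$ and $0\le\lambda\le1$,
$$\partial_t\varphi=\frac{1+t\lambda}{(1+2t\lambda+\lambda^2)^{3/2}}>0,\qquad
\partial_\lambda\varphi(-R,\lambda)=\frac{1-R^2}{(1-2R\lambda+\lambda^2)^{3/2}}\ge c:=\frac{1-R^2}3.$$
Since $\varphi(-R,0)=-R$, it follows that $\langle g_k+r_k,u_k\rangle\ge c\lambda_k$. Thus, for all $k$,
$$D_{k+1}^2\le D_k^2-2cv_k\lambda_kD_k+4v_k^2.$$

Fix $\delta>0$. For large $k$, the inequality $D_k\ge\delta$ implies $D_{k+1}^2\le D_k^2-c\delta v_k\lambda_k$, while $D_k<\delta$ implies $D_{k+1}\le2\delta$. As $\sum_kv_k\lambda_k=\infty$, we have $D_k<\delta$ for some large $k$, and $D_k\le2\delta$ from then on. Hence $x_k\to\bar x$.

Now let $z_k$ minimize $f$ over the half-space $\{z:\langle g_k,z-x_k\rangle\ge0\}$, and set
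$$\epsilon_k=\max\{\epsilon,\ f(x_k)-f(z_k)\}.$$
The set $S_{f(x_k)-\epsilon_k}$ misses this half-space, so $g_k\in G_{\epsilon_k}(x_k)$ and we have a run.

The $z_k$ are bounded because $f(z_k)\le f(x_k)$. Let $(z,h)$ be a cluster point of $(z_k,h_k)$. Then $h\in G_\epsilon(\bar x)$, and $\langle h,z-\bar x\rangle\ge0$ because $g_k-h_k\to0$. If $f(z)<f(\bar x)-\epsilon$, then $z+th\in S_{f(\bar x)-\epsilon}$ for small $t>0$, which contradicts $h\in G_\epsilon(\bar x)$. Therefore $\liminf_kf(z_k)\ge f(\bar x)-\epsilon$, and $\epsilon_k\to\epsilon$. ∎

The two theorems combine into our main result.

**Theorem 3.4.** *Let $f$ be continuous with bounded sublevel sets, and suppose that every local minimizer of $f$ on $\mathbb R^n$ is global. Fix $0\le R<1$ and any diminishing stepsize sequence. Consider all runs, from all starting points in $X$, with $\|r_k\|\le R$ and $\epsilon_k\to0$. For $\beta\in\mathbb R$, the following are equivalent:*

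*(a) $\beta$ is a cluster value of $\{f(x_k)\}$ for some such run;*

*(b) $f(x_k)\to\beta$ for some such run;*

*(c) $\beta\in f(\Sigma(R,0))$.*

*If $X$ is compact, the largest possible values of $\liminf_kf(x_k)$ and of $\limsup_kf(x_k)$ are both equal to (1.4).*

*Proof.* If $x\notin\mathrm{cl}\,S_{f(x)}$, then $x$ is a local minimizer, so $S_{f(x)}=\emptyset$. Lemma 2.3 therefore gives $Z(R,0,0)=\Sigma(R,0)$. Now (a) implies (c) by Theorem 3.2, (c) implies (b) by Theorem 3.3, and (b) trivially implies (a). The set $Z(R,0,0)$ contains $X^*$ and is closed by Lemma 2.2. So the maximum in (1.4) is attained when $X$ is compact. ∎

The errors in the attaining run tend to zero but need not be zero. This is exactly the error model of [4] with $\epsilon=0$.

For $\epsilon>0$ and compact $X$, with the other hypotheses unchanged, Theorems 3.1 and 3.3 place the worst limit inferior between the suprema of $f$ over $\Sigma(R,\epsilon)$ and over $Z(R,0,\epsilon)$. We have not determined its exact value in that case.

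**Corollary 3.2.** *Let Assumptions 1–2 hold with $v=\epsilon=0$, let $X$ be compact, and let $f$ be continuous. Suppose that at every $x\in X\setminus X^*$ the function $f$ is differentiable, $\nabla f(x)\ne0$, and $\langle\nabla f(x),\nu\rangle\ge0$ for all $\nu\in N_X(x)$. Then $f(x_k)\to f_*$.*

*Proof.* At such a point, $x+tu\in S_{f(x)}$ for small $t>0$ whenever $\langle\nabla f(x),u\rangle<0$. Hence $x\in\mathrm{cl}\,S_{f(x)}$, and $G_0(x)$ consists of the single vector $g=\nabla f(x)/\|\nabla f(x)\|$. Since $\|g+\nu\|\ge1>R$ for $\nu\in N_X(x)$, Lemma 2.3(iii) shows that $Z(R,0,0)=X^*$. Apply Theorem 3.2. ∎

**Example 3.2.** Let $f(x)=\|Ax\|$ with $A$ invertible, and let $X=B$. For $v=\epsilon=0$, the tolerance in (1.3) is $2R\|A\|$. The sharp-minima result of [4] requires $R<(\|A\|\|A^{-1}\|)^{-1}$. Corollary 3.2 gives $f(x_k)\to0$ for every $R<1$, whatever the conditioning of $A$.

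## 4 Efficiency

We measure the effort spent before iteration $k$ by the total stepsize $t_k=\sum_{j<k}v_j$. For a constant stepsize, $t_k=kv$. The upper bound below counts caps cut from outer parallel bodies, a device related to Dudley's approximation of convex sets [2].

**Theorem 4.1.** *Let Assumptions 1–2 hold, with $\epsilon_k\le\epsilon$ and $v_k\le v$ for all $k$. Let $X$ have diameter at most $d$, and let $0<\delta\le d$. Then $x_k\in Z(R,w+2\delta,\epsilon)$ for some $k$ with*

$$t_k\le2n\,3^n\,d\,(d/\delta)^{(n+3)/2}.$$

*Proof.* Define the possibly empty sets
$$K_k=\big(\mathrm{cl}\,S_{f(x_k)-\epsilon}\cap B(x_0,2d)\big)+dB\ \subset\ B(x_0,3d).$$
Suppose that $x_k\notin Z(R,w+2\delta,\epsilon)$. Choose $y\in X$ with
$$s:=\rho_{f(x_k)-\epsilon}(y)>R\|x_k-y\|+w+2\delta.$$
Since $s\le\|x_k-y\|\le d$, we have $B(y,s+d)\subset K_k$.

Let $l\ge k$ be the first index with $\langle g_l,x_l-y\rangle<s-\delta$. By Lemma 3.1 with $\gamma=\delta$, this index exists and $t_l-t_k\le d^2/\delta$. Moreover,
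$$S_{f(x_l)-\epsilon}\subset\{z:\langle g_l,z-y\rangle\le s-\delta\}.$$
This half-space does not contain $S_{f(x_k)-\epsilon}$. Hence $f(x_l)<f(x_k)$, and
$$K_l\subset K_k\cap\{z:\langle g_l,z-y\rangle\le s+d-\delta\}.$$

Thus $K_k\setminus K_l$ contains the interior of a cap of height $\delta$ of $B(y,s+d)$. The base of this cap has radius at least $\sqrt{d\delta}$. Writing $V_n$ for the volume of the unit ball in $\mathbb R^n$, and comparing the cap with a cone, we get
$$\mathrm{vol}\,K_k-\mathrm{vol}\,K_l\ge\frac{\delta}{n}V_{n-1}(d\delta)^{(n-1)/2}.$$
We have $\mathrm{vol}\,K_0\le(3d)^nV_n$ and $V_n\le2V_{n-1}$. Starting from $k=0$, the passage from $k$ to $l$ can therefore be repeated at most $2n3^n(d/\delta)^{(n+1)/2}$ times. Multiplying by $d^2/\delta$ gives the result. ∎

A weaker tolerance is reached with effort independent of $n$. Assume also (1.2), and take $y=x^*\in X^*$ in Lemma 3.1. Then some iterate with $t_k\le\|x_0-x^*\|^2/\delta$ satisfies
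$$f(x_k)\le f_*+\mu\big(R\|x_0-x^*\|+w+\delta\big)^p+\epsilon.$$
We show that reducing the term $R\|x_0-x^*\|$ by any fixed factor can require exponential effort, even when (1.4) equals $f_*$. The construction uses a curve with random frequencies, as in the random Fourier features of Rahimi and Recht [9].

**Lemma 4.1.** *Let $0<b<1$ and $T=\exp(b^2n/25000)$. For all sufficiently large $n$, there is a smooth curve $z(t)$ on the unit sphere of $\mathbb R^n$ such that $g(t)=bz(t)-\dot z(t)$ satisfies $\|g\|=1$, $\|\dot g\|\le4$ and*

$$\langle g(t),z(t')\rangle\le b=\langle g(t),z(t)\rangle\qquad\text{for }0\le t\le t'\le T. \tag{4.1}$$

*Proof.* Let $m=\lfloor n/2\rfloor$, and let $\lambda_1,\dots,\lambda_m$ be independent standard normal variables. Put
$$\sigma^2=\frac1m\sum_j\lambda_j^2,\quad M=\frac1m\sum_j\lambda_j^4,\quad\kappa(t)=\frac1m\sum_j\cos\lambda_jt,\quad\ell(t)=\frac1m\sum_j\lambda_j\sin\lambda_jt.$$
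With probability tending to one, $2/3\le\sigma^2\le2$ and $M\le4$. On this event $\kappa$ and $\ell$ are 2-Lipschitz.

Fix $t\ge1$. Since $\mathbb E\kappa(t)=e^{-t^2/2}<0.61$, Hoeffding's inequality gives $\mathbb P\{\kappa(t)>0.68\}\le e^{-m/500}$.

The variable $Y=\lambda_1\sin\lambda_1t$ has mean $te^{-t^2/2}\ge0$, and $\mathbb E[Y^2e^{|Y|}]\le\mathbb E[\lambda_1^2e^{|\lambda_1|}]<8$. Hence $\mathbb Ee^{-\xi Y}\le e^{4\xi^2}$ for $0<\xi\le1$. Markov's inequality with $\xi=b/128$ gives
$$\mathbb P\{\ell(t)<-b/16\}\le e^{-mb^2/4096}.$$

Apply both estimates on a grid of mesh $b/32$ in $[1,2T]$. The grid has at most $64T/b+1$ points, so the total failure probability tends to zero. We can thus fix frequencies for which $2/3\le\sigma^2\le2$, $M\le4$, and
$$\kappa(t)\le\tfrac34,\qquad\ell(t)\ge-\tfrac b8\qquad\text{for }1\le t\le2T.$$
For $0\le t\le1$ we have $\kappa(t)\le1$ and $\ell(t)\ge\sigma^2t-Mt^3/6\ge0$. Let $\omega=\sqrt{1-b^2}/\sigma$, so that $\omega\le2$. In both ranges of $t$,

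$$b\kappa(t)-\omega\ell(t)\le b\qquad(0\le t\le2T). \tag{4.2}$$

Define
$$z(t)=m^{-1/2}\big(\cos\omega\lambda_jt,\ \sin\omega\lambda_jt\big)_{j=1}^m\in\mathbb R^{2m}\subset\mathbb R^n.$$
Then $\|z\|=1$, $\langle z,\dot z\rangle=0$, $\|\dot z\|^2=1-b^2$ and $\|\ddot z\|=\omega^2\sqrt M\le3$. These facts give $\|g\|=1$, $\|\dot g\|\le4$ and $\langle g,z\rangle=b$. Finally,
$$\langle g(t),z(t')\rangle=b\kappa(\omega(t'-t))-\omega\ell(\omega(t'-t)),$$
so (4.1) follows from (4.2). ∎

**Theorem 4.2.** *Let $R,\theta\in(0,1)$, $\mu,p>0$ and $s=R(1-\theta)/20$. For all sufficiently large $n$, there is a continuous quasi-convex function $f$ on $\mathbb R^n$ with bounded sublevel sets such that, for $X=B(0,1+2s)$, the following statements hold.*

*(i) Condition (1.2) holds, and $Z(R,0,0)=X^*=\{0\}$. Hence $f(x_k)\to f_*$ for every run satisfying Assumptions 1–2 with $v=\epsilon=0$.*

*(ii) For every stepsize sequence with $v_k\le s/2$, there is a run with $\epsilon_k\equiv0$ and $\|r_k\|\le R$ such that, whenever $t_k\le\exp(10^{-5}R^2n)$,*
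$$f(x_k)>f_*+\mu(\theta R\|x_0\|)^p\qquad\text{and}\qquad x_k\notin Z(R,w',0)\ \text{ for all }0\le w'<(1-R)s.$$

*Proof.* Apply Lemma 4.1 with $b=R(1+\theta)/2$. Then
$$b+10s=R,\qquad\theta R(1+2s)\le b,\qquad T\ge\exp(10^{-5}R^2n).$$

*The objective.* For $0\le t\le T$, put $\tau_t=s(2-t/T)$ and
$$A(\tau_t)=\mathrm{conv}\big(B(0,b)\cup z([t,T])\big).$$
This defines $A(\tau)$ for $s\le\tau\le2s$. Set $A(\tau)=(\tau/s)A(s)$ for $0\le\tau\le s$, and $A(\tau)=A(2s)$ for $\tau\ge2s$. These compact convex subsets of $B$ are nondecreasing in $\tau$ and continuous in the Hausdorff metric.

For each $x$, the function $\tau\mapsto\mathrm{dist}(x,A(\tau))-\tau$ is continuous and strictly decreasing, and has a unique zero $F(x)\ge0$. We have
$$\{F\le\tau\}=A(\tau)+\tau B,\qquad\{F<\tau\}=\{x:\mathrm{dist}(x,A(\tau))<\tau\}.$$
Thus $F$ is quasi-convex and 1-Lipschitz, has bounded sublevel sets, and vanishes only at the origin. Define
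$$f(x)=\mu\,h(F(x))^p,\qquad h(\tau)=\tau+b\min\{\tau/s,1\}.$$

(i) Since $B(0,h(\tau))\subset A(\tau)+\tau B$ for every $\tau$, we have $h(F(x))\le\|x\|$. This is (1.2), with $X^*=\{0\}$ and $f_*=0$.

For $x\in X\setminus\{0\}$, let $y\in X$ be the projection of $x$ onto $A(F(x))$. Then $\rho_{f(x)}(y)\ge F(x)=\|x-y\|$. Consequently,

$$x\in Z(R,w',0)\quad\Longrightarrow\quad(1-R)F(x)\le w'. \tag{4.3}$$

Taking $w'=0$ and using Theorem 3.2 proves (i).

(ii) Consider the curve $x(t)=z(t)+\tau_tg(t)$, which lies in $X$. By (4.1), the set $A(\tau_t)$ lies in the half-space $\{u:\langle g(t),u\rangle\le b\}$, and it contains the boundary point $z(t)$ of that half-space. It follows that
$$F(x(t))=\tau_t\ge s\qquad\text{and}\qquad g(t)\in G_0(x(t)).$$
Since $T\ge1$, we also have
$$\|\dot x+g\|=\|bz-(s/T)g+\tau_t\dot g\|\le b+9s.$$

While $t_k\le T$, set $x_k=x(t_k)$ and $g_k=g(t_k)$. If $t_{k+1}\le T$, then (2.1) holds with
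$$r_k=\frac1{v_k}\int_{t_k}^{t_{k+1}}\Big[-\big(\dot x(t)+g(t)\big)+\big(g(t)-g(t_k)\big)\Big]\,dt,$$
and $\|r_k\|\le b+9s+2v_k\le R$. Afterwards, continue the run with exact quasi-subgradients and no noise.

For $t_k\le T$,
$$f(x_k)\ge\mu(b+s)^p>\mu(\theta R\|x_0\|)^p.$$
The last assertion follows from (4.3), since $F(x_k)\ge s$. ∎

To compare Theorems 4.1 and 4.2, fix $R,\theta\in(0,1)$, and take a constant stepsize $v\le s/2$, $\epsilon=0$, $d=3$ and $\delta=(1-R)s/4$. Then $w+2\delta<(1-R)s$. For these parameters, the worst-case number of iterations needed to reach $Z(R,w+2\delta,0)$ is therefore $e^{\Theta(n)}$.
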